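# A Short Analysis of Adversarial Policy Optimization for Offline Preference-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the sample complexity theorem of Kang and Oh (2025) for Adversarial Preference-based Policy Optimization (APPO). We give a short proof that linearizes the critic's penalty directly on the sample. The analysis then reduces to comparing the empirical and true means of one statistic. The theorem needs a correction: its published proof drops a factor of the concentrability coefficient $C$, and the printed statement fails on a two-armed bandit. Our proof gives the corrected theorem with a sharper bound. A brief refinement recovers the printed bound once the number of iterations is of order $C^2$, up to logarithms, and we show that this order is necessary.

## 1 Introduction

In offline preference-based reinforcement learning (PbRL), a policy must be learned from logged trajectories and comparisons between them. Since the logs may cover few policies, the learner has to be conservative. APPO (Kang and Oh, 2025) achieves this with an adversarial critic, which an $\ell_1$ penalty ties to an estimated reward.

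The original analysis proves uniform convergence of the critic's nonlinear objective, splitting the sample to handle the estimated transitions. It then transfers the critic's optimality to the population objective, and bounds a three-term decomposition of the sub-optimality.

We avoid this passage through the population objective. Let $w$ be the density ratio of the optimal policy to the data policy. The penalty weight $\lambda$ dominates $w$, so $\lambda|x|\ge wx$ at every data point. After this substitution the critic's optimality condition is linear. Averaged over iterations, it says that one statistic has a small empirical mean. The true mean of that statistic is exactly the sub-optimality minus the actor's average regret.

Our contributions are the following.

- We prove the APPO guarantee, in corrected and sharpened form, for the same algorithm, assumptions and parameters (Theorem 4.1). The only results imported are the inequalities of Hoeffding and Bernstein.
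- We recover the printed bound for sufficiently many iterations, and hence the printed sample sizes for every sufficiently small target error (Theorem 4.2).
- We show that the printed bound is false without such a restriction, and that our correction has the necessary order in $C$ (Proposition 4.3).

### 1.1 Related Work

**Provable Offline PbRL.** Zhan et al. (2024) obtained guarantees under general function approximation by using confidence sets. The closest work to ours is Kang and Oh (2025). From it we take the algorithm, the induced rewards, the comparison of the critic with the true action-value function, and the counting of policies through their critics. Later, Kang and Oh (2026) and Ren and Xie (2026) obtained $\epsilon^{-2}$ rates for algorithms with other losses. We know of no other proof of the bound for APPO itself, and of no earlier report of the missing factor.

**Importance Weighting in Adversarial Training.** APPO's critic descends from that of Cheng et al. (2022). Zhu et al. (2023), building on Xie and Jiang (2020), regularize such a critic by importance-weighted average Bellman errors. They observe that linearity simplifies the analysis, and they apply Bernstein's inequality. Our proof borrows this idea. Their algorithm needs a class of weights containing the true ratio, whereas here the ratio appears only in the proof.

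**Classical Tools.** We reproduce the standard arguments for exponential weights (Cesa-Bianchi and Lugosi, 2006) and maximum likelihood (Zhang, 2006). Our telescoping identity is the one behind the performance difference lemma (Kakade and Langford, 2002). Theorem 4.2 uses Maurey's sampling argument (Pisier, 1981).

## 2 Preliminaries

**Markov Decision Processes.** An episodic MDP has states $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, horizon $H$, initial state $s_1$, transitions $P_h^\star$ and rewards $r_h^\star$. On a trajectory $\tau=(s_h,a_h)_{h\le H}$, a state-action function $u_h$ is evaluated at $(s_h,a_h)$. A sequence $u=(u_h)$ is evaluated as $u(\tau)=\sum_hu_h(s_h,a_h)$.

We write $\mathbb E_\pi$ for expectation over trajectories of $\pi$, and put $J(\pi)=\mathbb E_\pi r^\star$. The optimal policy is $\pi^\star$. The action-value function for reward $r$ is $Q^\pi_{h,r}$, and $Q^\pi=(Q^\pi_{h,r^\star})_h$.

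**Offline Preference-based Reinforcement Learning.** A *pair* $(\tau^0,\tau^1)$ consists of two independent trajectories of a reference policy $\mu$. There are two independent datasets of i.i.d. pairs. The set $\mathcal D_{\rm traj}$ has $N$ unlabeled pairs. The set $\mathcal D_{\rm pref}$ has $M$ pairs with binary labels satisfying
$$\mathbb P(y=1\mid\tau^0,\tau^1)=\Phi\big(r^\star(\tau^1)-r^\star(\tau^0)\big).$$
The link $\Phi$ is increasing, and $\kappa=1/\inf_{|x|\le R}\Phi'(x)<\infty$, where $R$ bounds the returns.

**General Function Approximation.** The learner has finite classes $\mathcal R,\mathcal P,\mathcal F$ of rewards, transition kernels and action-value functions. For a confidence level $\delta\in(0,1/2]$, put
$$\ell_{\mathcal R}=\log\frac{|\mathcal R|}{\delta},\qquad \ell_{\mathcal P}=\log\frac{H|\mathcal P|}{\delta},\qquad \ell_{\mathcal F}=\log\frac{H|\mathcal F|}{\delta}.$$

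**Additional Notations.** Let $f\circ\pi(s)=\mathbb E_{a\sim\pi(\cdot\mid s)}f(s,a)$ and $Pv(s,a)=\mathbb E_{s'\sim P(\cdot\mid s,a)}v(s')$. A function $u$ of one trajectory gives two functions of a pair:
$$\Delta u=u(\tau^0)-u(\tau^1),\qquad \operatorname{av}u=\tfrac12\big(u(\tau^0)+u(\tau^1)\big).$$
For a function of a pair, $\hat{\mathbb E}$ is its average over $\mathcal D_{\rm traj}$, and $\mathbb E$ is its mean on a fresh pair with the function held fixed. The notation $\mathcal O(\cdot)$ hides only absolute constants.

## 3 Algorithm

**Definition 1 (Gap and induced reward).** For $f\in\mathcal F^H$, a policy $\pi$ and transitions $P$, set $f_{H+1}=0$ and
$$g^\pi_{h,f}(s,a)=f_h\circ\pi_h(s)-f_h(s,a),\qquad r^\pi_{h,P,f}=f_h-P_h(f_{h+1}\circ\pi_{h+1}).$$

In this notation, the Bellman equation reads $r^\pi_{P^\star,Q^\pi}=r^\star$.

**Algorithm 1 (APPO; Kang and Oh, 2025).**

1. Compute maximum likelihood estimates $\hat r\in\mathcal R^H$ from $\mathcal D_{\rm pref}$, and $\hat P_h\in\mathcal P$ for $h<H$ from $\mathcal D_{\rm traj}$. Let $\pi^1$ be uniform.
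2. For $t=1,\dots,T$, compute
$$f^t\in\arg\min_{f\in\mathcal F^H}\ \hat{\mathbb E}\Big[\operatorname{av}g^{\pi^t}_f+\lambda\big|\Delta(r^{\pi^t}_{\hat P,f}-\hat r)\big|\Big],\tag{1}$$
$$\pi^{t+1}_h(a\mid s)\propto\pi^t_h(a\mid s)\exp\big(\eta f^t_h(s,a)\big).\tag{2}$$
3. Return the mixture $\hat\pi$, which draws $t\le T$ uniformly and follows $\pi^t$ for the whole episode.

## 4 Theoretical Analysis

We keep the four assumptions of Kang and Oh (2025).

**Assumption 1 (Reward realizability).** $r^\star\in\mathcal R^H$, and $r(\tau)\in[0,R]$ for all $r\in\mathcal R^H$ and all trajectories $\tau$.

**Assumption 2 (Transition realizability).** Each $P^\star_h$ belongs to $\mathcal P$.

**Assumption 3 (Value function class).** The class $\mathcal F$ consists of $[0,R]$-valued functions. It contains $Q^\pi_{h,r}$ for all $h$, $\pi$ and $r\in\mathcal R^H$.

**Assumption 4 (Trajectory concentrability).** The trajectory law of $\pi^\star$ has a density $w\le C$ with respect to that of $\mu$.

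We also keep their parameters: $\lambda=\Theta(C)$ with $\lambda>C$, and $\eta=\sqrt{2\log|\mathcal A|/(R^2T)}$. Every guarantee below asserts that, with probability at least $1-\delta$,
$$J(\pi^\star)-J(\hat\pi)\le\mathcal O\left(C\kappa\sqrt{\frac{H\ell_{\mathcal R}}{M}}+RH\sqrt{\frac KN}+RH\sqrt{\frac{\log|\mathcal A|}{T}}\right)\tag{3}$$
for a specified $K$. Such a bound makes $\hat\pi$ $\epsilon$-optimal with
$$T=\Theta\Big(\frac{R^2H^2\log|\mathcal A|}{\epsilon^2}\Big),\qquad M=\Theta\Big(\frac{C^2\kappa^2H\ell_{\mathcal R}}{\epsilon^2}\Big),\qquad N=\Theta\Big(\frac{R^2H^2K}{\epsilon^2}\Big).\tag{4}$$

The main theorem of Kang and Oh (2025, Theorem 4.1) states (3) and (4) with $K$ equal to
$$K_0=\max\{HT\ell_{\mathcal F},\ \ell_{\mathcal P}\}.$$
However, the last display in the proof of their Lemma D.2 omits the multiplier $\lambda$ on the penalty. With $\lambda$ restored, their argument gives $K=C^2K_0$. Our main theorem contains this corrected statement.

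**Theorem 4.1.** *Under Assumptions 1–4, Algorithm 1 satisfies (3) and (4) with*
$$K=CT\ell_{\mathcal F}+C^2\ell_{\mathcal P}\ \le\ 2C^2K_0.$$

The next two results concern the printed form. Neither is needed for Theorem 4.1.

**Theorem 4.2.** *Under Assumptions 1–4, Algorithm 1 also satisfies (3) and (4) with*
$$K=T\ell_{\mathcal F}+C^2\big(\ell_{\mathcal F}\log|\mathcal A|+\ell_{\mathcal P}\big).$$
*In particular, the printed choice $K=K_0$ is valid whenever $HT\ge C^2(\log|\mathcal A|+\ell_{\mathcal P}/\ell_{\mathcal F})$.*

**Proposition 4.3.** *There are instances satisfying Assumptions 1–4, with the logistic link, $R=1$, and $H,|\mathcal A|,|\mathcal R|,|\mathcal P|,|\mathcal F|\le3$, on which $J(\pi^\star)-J(\hat\pi)=1/2$ with probability greater than $1/7$, whatever $M$ and $T$ are. Such instances exist*

*(a) for every $N$, with $C=4N$;*

*(b) for every sufficiently large $N$, with $C=18\sqrt N$.*

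**Discussion on the Theorems.** Theorem 4.1 improves the term $C^2HT\ell_{\mathcal F}$ of the repaired original argument by a factor $CH$. On any fixed instance, the condition in Theorem 4.2 holds for the $T$ in (4) once $\epsilon$ is small enough. The printed sample sizes are then correct as stated.

Some such condition is unavoidable. In Proposition 4.3, take $\delta=1/8$, $M=N^3$, and any $T\to\infty$ with $T=o(N)$. The printed bound tends to zero while the sub-optimality stays at $1/2$. By part (b), this failure occurs throughout the range $1\ll T\ll C^2$. Letting $T$ grow slowly also shows that the coefficient $C^2$ in Theorem 4.1 cannot be replaced by $o(C^2)$.

Finiteness of $\mathcal F$ is restrictive under Assumption 3, because $Q^\pi$ varies continuously with $\pi$. The proof of Theorem 4.1 uses $|\mathcal F|$ only in one union bound, and Remark A.2 replaces it by a covering number.

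**Proof Sketch.** Let $\bar g$ and $\bar r$ be the critics' gaps and induced rewards under $P^\star$, averaged over iterations. Let $\bar g^\star$ be the averaged gap of the true functions $Q^{\pi^t}$. The proof studies the statistic
$$X=\operatorname{av}(\bar g-\bar g^\star)+w(\tau^0)\,\Delta(r^\star-\bar r).\tag{5}$$
Optimality in (1) and $\lambda|x|\ge wx$ bound $\hat{\mathbb E}X$ by the error of the fitted models. Telescoping gives $\mathbb EX=J(\pi^\star)-J(\hat\pi)+\mathbb E_{\pi^\star}\bar g$, and the update (2) makes $\bar g$ almost nonnegative everywhere. Bernstein's inequality compares the two means. Appendix A gives the full argument.

## A Detailed Proof of Theorem 4.1

### A.1 Policy Update

Write $\bar f_h=\frac1T\sum_tf^t_h$, $\bar v_h=\frac1T\sum_tf^t_h\circ\pi^t_h$ and $\rho=R\sqrt{\log|\mathcal A|/T}$.

**Lemma A.1.** *For any $f^1_h,\dots,f^T_h\in\mathcal F$ and any state $s$, the policies generated by (2) satisfy*
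$$0\le\max_a\bar f_h(s,a)-\bar v_h(s)\le\rho.$$

*Proof.* The normalizing constants in (2) telescope:
$$\log\Big(\frac1{|\mathcal A|}\sum_ae^{\eta T\bar f_h(s,a)}\Big)=\sum_{t=1}^T\log\mathbb E_{a\sim\pi^t_h(\cdot\mid s)}e^{\eta f^t_h(s,a)}.$$
The left side lies in $\eta T\max_a\bar f_h(s,a)+[-\log|\mathcal A|,0]$. By Jensen's inequality and Hoeffding's lemma, the right side lies in $\eta T\bar v_h(s)+[0,T\eta^2R^2/8]$. Finally, $\log|\mathcal A|/(\eta T)+\eta R^2/8\le\rho$. ∎

### A.2 Bounding Sub-optimality

*Proof of Theorem 4.1.* Put $\gamma=\delta/(5H)$, and note that $C\ge\mathbb E_\mu w=1$. We may assume $C\log(1/\gamma)\le N$, since otherwise (3) follows from $J(\pi^\star)-J(\hat\pi)\le R$.

Let $Q^t=Q^{\pi^t}$ and $r^t=r^{\pi^t}_{P^\star,f^t}$. Define $X$ by (5), with
$$\bar g=\frac1T\sum_tg^{\pi^t}_{f^t},\qquad\bar g^\star=\frac1T\sum_tg^{\pi^t}_{Q^t},\qquad\bar r=\frac1T\sum_tr^t.$$

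**Step 1: The empirical mean.** Let $D_h(s,a)$ be the total variation distance between $\hat P_h(\cdot\mid s,a)$ and $P^\star_h(\cdot\mid s,a)$, with $D_H=0$. Define the model error
$$\mathcal E=\hat{\mathbb E}\big[\,|\Delta(\hat r-r^\star)|+2R\operatorname{av}D\,\big].$$
Critics take values in $[0,R]$, so $|r^\pi_{h,\hat P,f}-r^\pi_{h,P^\star,f}|\le RD_h$. Replacing $(\hat P,\hat r)$ by $(P^\star,r^\star)$ therefore changes the objective (1) by at most $\lambda\mathcal E$, for every $f$. After this replacement, the candidate $Q^t\in\mathcal F^H$ has zero penalty. Comparing $f^t$ with it gives
$$\hat{\mathbb E}\Big[\operatorname{av}\big(g^{\pi^t}_{f^t}-g^{\pi^t}_{Q^t}\big)+\lambda|\Delta(r^\star-r^t)|\Big]\le2\lambda\mathcal E.$$
Use $\lambda|x|\ge w(\tau^0)x$ and average over $t$ to obtain
$$\hat{\mathbb E}X\le2\lambda\mathcal E.\tag{6}$$

**Step 2: The true mean.** With $v_h=f_h\circ\pi_h$, Definition 1 gives $g^\pi_{h,f}+r^\pi_{h,P^\star,f}=v_h(s_h)-P_h^\star v_{h+1}(s_h,a_h)$. Under any policy, the expected sum of these terms telescopes to $v_1(s_1)$. Consequently,
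$$\mathbb E_\mu[\bar g+\bar r]=\mathbb E_{\pi^\star}[\bar g+\bar r],\qquad\mathbb E_\mu[\bar g^\star+r^\star]=J(\hat\pi).$$
Independence of $\tau^0$ and $\tau^1$ gives $\mathbb E[w(\tau^0)\Delta u]=\mathbb E_{\pi^\star}u-\mathbb E_\mu u$. Hence
$$\begin{aligned}\mathbb EX&=\mathbb E_\mu[\bar g+\bar r]-\mathbb E_\mu[\bar g^\star+r^\star]+\mathbb E_{\pi^\star}[r^\star-\bar r]\\&=J(\pi^\star)-J(\hat\pi)+\mathbb E_{\pi^\star}\bar g\\&\ge J(\pi^\star)-J(\hat\pi)-H\rho,\end{aligned}\tag{7}$$
because $\bar g_h=\bar v_h-\bar f_h\ge-\rho$ by Lemma A.1.

**Step 3: Their difference.** Write $X=\sum_hX_h$, where
$$X_h=\operatorname{av}(\bar g_h-\bar g^\star_h)+w(\tau^0)\Delta(r^\star_h-\bar r_h).$$
By (2), $X_h$ is determined by $(f^t_h,f^t_{h+1},Q^t_h)_{t\le T}$. It thus belongs to a nonrandom set of at most $|\mathcal F|^{3T}$ functions.

All one-step gaps and induced rewards, including $r_h^\star$, lie in $[-R,R]$. So every function in this set is bounded in absolute value by $6R\omega$, where $\omega=(1+2w(\tau^0))/3$ has mean one and is at most $C$. By Lemma D.1, with probability at least $1-H\gamma$,
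$$\mathbb EX-\hat{\mathbb E}X\le30RH\sqrt{\frac{C\log(|\mathcal F|^{3T}/\gamma)}N}.\tag{8}$$

**Conclusion.** Inequalities (6) and (7) give
$$J(\pi^\star)-J(\hat\pi)\le H\rho+(\mathbb EX-\hat{\mathbb E}X)+2\lambda\mathcal E,\tag{9}$$
so it remains to bound $\mathcal E$.

By the mean value theorem, $|\Delta(\hat r-r^\star)|$ is at most $\kappa$ times the total variation distance between the fitted and true label laws. The population case of Lemma D.2 therefore bounds its true mean. This function lies in $[0,2R]$ and is independent of $\mathcal D_{\rm traj}$, so Hoeffding's inequality bounds its empirical mean. For each $D_h$ with $h<H$, apply the sample case of Lemma D.2 to the $2N$ observed transitions. Altogether, with probability at least $1-(H+1)\gamma$,
$$\mathcal E\le\kappa\sqrt{\frac{2\log(|\mathcal R|^H/\gamma)}M}+R\sqrt{\frac{2\log(1/\gamma)}N}+2RH\sqrt{\frac{\log(|\mathcal P|/\gamma)}N}.\tag{10}$$

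Insert (8) and (10) into (9). We have $\lambda=\mathcal O(C)$, and the logarithms involving $\mathcal F,\mathcal R,\mathcal P$ are $\mathcal O(T\ell_{\mathcal F})$, $\mathcal O(H\ell_{\mathcal R})$ and $\mathcal O(\ell_{\mathcal P})$, respectively. The failure probability is at most $(2H+1)\gamma\le\delta$. ∎

**Remark A.2.** Moving each of the $3T$ functions in Step 3 by at most $\zeta$ in supremum norm moves each action distribution by at most $2\eta T\zeta$ in $\ell_1$. It therefore moves $X_h$ by $\mathcal O(C(1+\eta TR)\zeta)$. For an infinite class in which (1) is attained, Theorem 4.1 thus holds with $|\mathcal F|$ replaced by the size of a $\zeta$-net, where $\zeta=R/(CN(1+\eta TR))$.

## B Detailed Proof of Theorem 4.2

Only Step 3 changes. We approximate $\bar v_h$ using a few sampled critics.

*Proof of Theorem 4.2.* Let $k=\lceil C\log|\mathcal A|\rceil$. If $T<k$, then $CT\le C^2\log|\mathcal A|$ and Theorem 4.1 suffices. Assume $T\ge k$ and, as before, $C\log(1/\gamma)\le N$.

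For independent uniform indices $I_1,\dots,I_k\in\{1,\dots,T\}$, define
$$u_h(s)=\mathbb E_I\max_a\frac1k\sum_{j=1}^kf^{I_j}_h(s,a),\qquad u_{H+1}=\bar v_{H+1}=0.$$
Each inner average has mean $\bar f_h(s,a)$, and is sub-Gaussian with variance proxy $R^2/(4k)$. The expected maximum of $m$ centered variables with variance proxy $\sigma^2$ is at most $\sigma\sqrt{2\log m}$. Together with Jensen's inequality, this gives
$$0\le u_h(s)-\max_a\bar f_h(s,a)\le R\sqrt{\log|\mathcal A|/(2k)}.$$
By Lemma A.1 and $T\ge k$, it follows that $0\le u_h-\bar v_h\le2R/\sqrt C$.

Since $\bar r_h=\bar f_h-P^\star_h\bar v_{h+1}$, we can write
$$X_h=\underbrace{\operatorname{av}(\bar g_h-\bar g^\star_h)}_{\rm(I)}+\underbrace{w(\tau^0)\,\Delta P^\star_h(\bar v_{h+1}-u_{h+1})}_{\rm(II)}+\underbrace{w(\tau^0)\,\Delta(r^\star_h-\bar f_h+P^\star_hu_{h+1})}_{\rm(III)}.$$
Apply Lemma D.1 to each term.

- Term (I) is determined by $(f^t_h,Q^t_h)_{t\le T}$, so it has at most $|\mathcal F|^{2T}$ possibilities. Take $\omega=c=1$ and $b=2R$.
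- Term (II) is determined by $(f^t_{h+1})_{t\le T}$, so it has at most $|\mathcal F|^T$ possibilities. Take $\omega=w(\tau^0)$, $c=C$ and $b=2R/\sqrt C$.
- Term (III) is a convex combination of the at most $|\mathcal F|^{k+1}$ functions obtained by replacing $\bar f_h$ with $\phi_0$ and $u_{h+1}$ with $\max_a\frac1k\sum_{j=1}^k\phi_j(\cdot,a)$, where $\phi_0,\dots,\phi_k\in\mathcal F$. For $h=H$, only $\bar f_h$ is replaced. Take $\omega=w(\tau^0)$, $c=C$ and $b=4R$.

With probability at least $1-3H\gamma$, we obtain
$$\mathbb EX-\hat{\mathbb E}X\le\mathcal O\Big(RH\sqrt{(T+Ck)\ell_{\mathcal F}/N}\Big).$$
Here $Ck=\mathcal O(C^2\log|\mathcal A|)$. Combining this with (9) and (10) proves the bound, with failure probability at most $(4H+1)\gamma\le\delta$. Under the stated condition on $T$, we have $K\le2HT\ell_{\mathcal F}\le2K_0$. ∎

## C Detailed Proof of Proposition 4.3

In both examples $\mathcal R$ contains only the true reward, so $\hat r=r^\star$.

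**Part (a).** Take $H=1$, two actions with rewards $r^\star=(0,1)$, and $\mathcal F=\{r^\star,0\}$. Let $\mu$ choose the second action with probability $1/C=1/(4N)$.

With probability at least $1/2$, this action is absent from all $2N$ trajectories of $\mathcal D_{\rm traj}$. Both critics then have zero penalty. The objective (1) equals $\pi^t(2)>0$ at $f=r^\star$, and equals $0$ at $f=0$. Hence $f^t=0$ in every round, the policy stays uniform, and the sub-optimality is $1/2$.

**Part (b).** Take $H=2$, states $s_1,x_0,x_1$, actions $1,2,3$, and reward $\mathbf 1\{s=x_1\}$. Put $\xi=N^{-1/2}=18/C$. The states $x_0$ and $x_1$ always lead to $x_0$. From $s_1$, action $a$ leads to $x_1$ with probability $p_a$, and otherwise to $x_0$. Define
$$p=(0,\tfrac12,1),\qquad p'=(0,\tfrac12+\xi,1),\qquad q=(0,\tfrac12+\xi,0).$$
The class $\mathcal P$ contains the true kernel and the kernel with $p'$ in place of $p$.

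Let $\phi_z$ equal $z_a$ at $(s_1,a)$ and equal the reward elsewhere. Set $\mathcal F=\{\phi_0,\phi_p,\phi_q\}$. Assumption 3 holds because $Q_1^\pi=\phi_p$ and $Q^\pi_2=\phi_0$. At the first step, $\mu$ plays action 3 with probability $1/C$ and splits the rest equally. The policy $\pi^\star$ plays action 3 and then follows $\mu$, so Assumption 4 holds.

The log-likelihood ratio of $p'$ to $p$ is a sum of $2N$ independent terms. Each term takes the values $\log(1\pm2\xi)$ with probability $(1-1/C)/4$ apiece, and is zero otherwise. The mean and variance of the sum tend to $-2$ and $4$. By Lindeberg's central limit theorem, $\hat P_1$ is the wrong kernel with probability tending to $\mathbb P(\mathcal N(0,1)>1)>0.15$.

Let $\alpha$ be the fraction of pairs whose first actions are 1 and 2, in either order. Let $\beta$ be the fraction in which some first action is 3. The mean of $\alpha$ tends to $1/2$, and that of $\beta$ is at most $2/C$. Since $C/N\to0$, Chebyshev's inequality gives $\alpha\ge1/3$ and $\beta\le3/C$ with probability tending to one. For large $N$, these two inequalities and the wrong choice of $\hat P_1$ occur together with probability greater than $1/7$.

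On this event, consider a critic with $f_1=\phi_z$. Whatever $f_2$ is,
$$(r^\pi_{\hat P,f}-\hat r)(\tau)=z_{a_1}-p'_{a_1}.$$
The penalty in (1) is at least $\lambda\xi\alpha\ge6\lambda/C$ for $z\in\{0,p\}$. It is at most $\lambda\beta\le3\lambda/C$ for $z=q$. The difference exceeds $3$, while the gap term lies in $[-1,1]$. Hence $f_1^t=\phi_q$ in every round. Actions 1 and 3 then keep equal probabilities, so $J(\pi^t)=1/2$, whereas $J(\pi^\star)=1$. ∎

## D Supporting Lemmas

We use the following textbook inequalities (Boucheron et al., 2013, Chapter 2). In each, $\bar Z$ is the average of $N$ independent copies of $Z$.

- **Hoeffding.** If $Z$ lies in an interval of length $B$, then $\log\mathbb Ee^{\theta(Z-\mathbb EZ)}\le\theta^2B^2/8$ for all real $\theta$. Moreover, $\bar Z-\mathbb EZ\le B\sqrt{L/(2N)}$ with probability at least $1-e^{-L}$.
- **Bernstein.** If $|Z|\le B$ and $\mathbb EZ^2\le\sigma^2$, then $\mathbb EZ-\bar Z\le\sqrt{2\sigma^2L/N}+2BL/(3N)$ with probability at least $1-e^{-L}$.

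**Lemma D.1.** *Let $\omega$ be a function of a pair with $0\le\omega\le c$ and $\mathbb E\omega=1$, and suppose $c\log(1/\gamma)\le N$. Let $\mathcal U$ be a finite nonrandom set of functions with $|U|\le b\omega$. With probability at least $1-\gamma$, every $U$ in the convex hull of $\mathcal U$ satisfies*
$$\mathbb EU-\hat{\mathbb E}U\le5b\sqrt{c\log(|\mathcal U|/\gamma)/N}.$$

*Proof.* By linearity it suffices to treat $U\in\mathcal U$. Put $x=c\log(|\mathcal U|/\gamma)/N$, and note that $|U|\le bc$ and $\mathbb EU^2\le b^2c$. If $x\le1$, Bernstein's inequality and a union bound give deviation at most $b(\sqrt{2x}+2x/3)\le3b\sqrt x$. If $x>1$, Bernstein's inequality for $-\omega$ gives $\hat{\mathbb E}\omega\le4$ with probability at least $1-\gamma$. Every deviation is then at most $b(1+\hat{\mathbb E}\omega)\le5b$. ∎

**Lemma D.2.** *Let $(x_i,y_i)_{i\le n}$ be i.i.d., with conditional density $p^\star(y\mid x)$ in a finite class $\mathcal G$. Let $\hat p$ maximize the likelihood over $\mathcal G$, and put $d_p(x)=\mathrm{TV}(p(\cdot\mid x),p^\star(\cdot\mid x))$. Fix $\mathsf m$ to be either the sample mean or the population mean over $x$. With probability at least $1-\gamma$,*
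$$\mathsf m(d_{\hat p})\le\sqrt{2\log(|\mathcal G|/\gamma)/n}.$$

*Proof.* For each $x$, the Cauchy–Schwarz inequality gives
$$\int\sqrt{pp^\star}=\int\sqrt{\min(p,p^\star)\max(p,p^\star)}\le\sqrt{(1-d_p)(1+d_p)}\le1-d_p^2/2.$$
Let $\Lambda_p=\prod_i\sqrt{p(y_i\mid x_i)/p^\star(y_i\mid x_i)}$. By independence and $1-z\le e^{-z}$, the variable $\Lambda_p\exp(n\,\mathsf m(d_p^2)/2)$ has expectation at most one. In the sample case, this follows by first conditioning on the $x_i$.

By Markov's inequality and a union bound, all these variables are at most $|\mathcal G|/\gamma$ with probability at least $1-\gamma$. Since $\Lambda_{\hat p}\ge1$, we conclude that $\mathsf m(d_{\hat p})^2\le\mathsf m(d_{\hat p}^2)\le2\log(|\mathcal G|/\gamma)/n$. ∎
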